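# Locating a Spatial Threshold under Persistent Errors: Minimax Rates and an All-or-Nothing Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

How precisely can the border in a threshold regression be located when the errors are correlated over the map that it divides? We answer this for a smooth border on a square grid of $n$ sites, with bounded i.i.d. regressors and a class of Gaussian errors that includes short memory, long memory, spatial unit roots and Matérn fields. One formula gives the minimax risk, up to constant factors in the risk and in the threshold effect. Given the smoothness and the constants that define the class, a polynomial-time estimator attains it without knowing the effect or the error spectrum. For a shift in the intercept, the formula reveals a phase transition. Under a unit root, a border with bounded second derivative is located to the order of the grid spacing if the jump exceeds $Cn^{-3/8}$, and cannot even be detected if the jump is below $cn^{-3/8}$. The minimax rate for the jump itself is then $n^{-3/8}$, although $n^{-1/2}$ is attainable when the border is known. We also give a uniformly valid confidence band.

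*Keywords*: threshold regression, border, spatial unit root, minimax rate, phase transition.

*JEL Classifications*: C13, C14, C21, C24.

## 1 Introduction

We consider the threshold regression

$$y_i=x_i'\beta+x_i'\delta\,\mathbf 1[q_i\le\gamma(s_i)]+u_i,\qquad i=1,\dots,n,\tag{1}$$

where $(q_i,s_i)$ are latitude and longitude, so that the graph of the unknown function $\gamma$ is a border between two regimes. The model is due to Lee and Wang (2018, 2023), who use it to recover economic borders from house prices and night lights. They let $\delta$ shrink with $n$, as in Hansen (2000), and assume strong mixing. In their theory dependence does little harm: it is absent from the limit law of the estimated border, and $\delta$ is estimated at the root-$n$ rate.

This leaves open what dependence does on an actual map. Lee and Wang (2023) assume that the locations of any two observations have a bounded joint density, so correlated observations are rarely close on the map. Moreover, many spatial variables are too persistent for mixing to be a good description (Müller and Watson, 2024).

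We add to two lines of work. First, minimax rates for smooth borders are classical under independent errors (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995), and Bengs et al. (2019) construct confidence sets for a jump curve. Wang and Zheng (2025) and Bonnerjee et al. (2026) localize anomalous regions in dependent fields. Keshavarz et al. (2018) and Enikeeva et al. (2020) show how correlation affects change detection in one dimension. We determine the minimax risk for a nonparametric border as a function of the error spectrum.

Second, we show that under strong persistence, finding a border is much like finding a faint curve in white noise, a problem studied by Arias-Castro et al. (2008, 2011). Their lower bounds for paths and smooth curves in the plane lose logarithmic factors. Ours loses only a constant.

The main results are as follows. The first four assume a square grid, a border of known smoothness $\alpha>1$, bounded i.i.d. regressors, and Gaussian errors whose spectrum satisfies Assumption A.

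1. The minimax error is, up to constants, the smallest width at which one box laid along the border has signal-to-noise ratio one. An estimator that does not know $\delta$ or the spectrum attains it (Theorems 1 and 2).
2. For a shift in the intercept, we obtain the minimax rate for the jump (Theorem 3). If the spectral density behaves like $|\omega|^{-\kappa}$ with $\kappa>1$, not knowing the border costs a power of $n$.
3. For such a shift and $\kappa>1+1/\alpha$, recovery is all or nothing. As the jump grows by a constant factor, the problem passes from undetectability to accuracy of the order of one grid cell (Corollary 1).
4. A confidence band covers the whole border uniformly over effects and spectra (Theorem 4).
5. For planar grids, our method removes the factor $(\log n)^{3/2}$ from the curve detection bound of Arias-Castro et al. (2011) (Theorem 5).

Section 2 gives the assumptions and the estimator, Section 3 the results, and Section 4 examples. Section 5 treats curve detection and concludes. The Appendix contains the proofs.

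## 2 Threshold Regression with Persistent Errors

Let $n=m^2$. Observations are indexed by the sites $i=(t,j)$ of $\Lambda=\{1,\dots,m\}^2$, where $t$ is the row, $j$ is the column and $(q_i,s_i)=(t/m,j/m)$. Write $x_i=(1,z_i')'$ with $z_i\in\mathbb R^d$ and $d\ge0$. Partition $\beta=(\beta_1,\beta_2')'$ and $\delta=(\delta_1,\delta_2')'$ in the same way. We use $\|\cdot\|$ for the Euclidean norm and put $|\omega|=\max(|\omega_1|,|\omega_2|)$. Fix $\alpha>1$, $L>0$, $A\ge1$ and an integer $p\ge1$, and let $k$ be the integer part of $\alpha$.

**Assumption A**

(i) $\gamma:[0,1]\to[1/3,2/3]$ is continuous. On every interval $I\subset[0,1]$ it is within $L|I|^\alpha$ of a polynomial of degree at most $k$.

(ii) $u$ is a centered Gaussian field on $\mathbb Z^2$. For every contrast, that is, every finitely supported $(a_i)$ with $\sum a_i=0$,

$$\operatorname{Var}\Big(\sum_ia_iu_i\Big)=(2\pi)^{-2}\int_{[-\pi,\pi]^2}|\widehat a(\omega)|^2f(\omega)\,d\omega,$$

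where $\widehat a$ is the Fourier transform of $a$.

(iii) $A^{-1}v(\pi/|\omega|)\le f(\omega)\le A\,v(\pi/|\omega|)$, where $v:[1,\infty)\to(0,\infty)$ is nondecreasing and $v(w)/w^{2p}$ is nonincreasing.

(iv) The $z_i$ are i.i.d. and independent of $u$, with $Ez_i=0$, $\|z_i\|\le A$ and $V=Ez_iz_i'\ge A^{-1}I$.

Condition (i) covers the Hölder ball of order $\alpha$. In particular, it holds with $\alpha=2$ if $|\gamma''|\le L$. Condition (ii) requires only stationary increments, so unit roots are allowed. The number $v(w)$ is the noise level at a scale of $w$ cells.

All of $\beta,\delta,\gamma,f,v$ may depend on $n$ in any way. Positive constants $c,C$ may change from line to line. They depend only on $(\alpha,L,A,p,d)$ and, in upper bounds, on the tuning constant $\lambda$ below. Statements hold for all $n$ larger than such a constant.

Over a stretch of $\ell(w)=m(w/m)^{1/\alpha}$ columns, the border is polynomial up to $O(w)$ rows. The squared signal-to-noise ratio of a box of these dimensions is

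$$S(w;\delta)=w\,\ell(w)\left(\frac{\delta_1^2}{v(w)}+\frac{\|\delta_2\|^2}{v(1)}\right).\tag{2}$$

Define the *critical width* and the *critical jump* by

$$w^*(\delta)=\min\{w\in[1,m]:S(w;\delta)\ge1\},\qquad \delta_n^*=\min_{1\le w\le m}\left(\frac{v(w)}{w\,\ell(w)}\right)^{1/2},\tag{3}$$

with $w^*(\delta)=m$ if the set is empty. Note that $S$ need not increase with $w$.

The estimator has four steps. Let $H=3^{p+1}$, let $\mathcal W$ be the set of powers of two in $[1,m/(24H)]$, and write $\nabla_wY_{t,j}=Y_{t,j}-Y_{t+w,j}$.

*Step 1: nuisance parameters.* The border cannot reach the strip of rows $5m/6<t\le11m/12$. Let $\widehat\beta_2$ be the least squares coefficient of $\nabla_1^py_i$ on $\nabla_1^pz_i$ in this strip. Form the images

$$Y_i^0=y_i-z_i'\widehat\beta_2,\qquad Y_i^h=z_{ih}\nabla_1^pY_i^0\quad(h=1,\dots,d).$$

Across the border they jump by $\theta_0=\delta_1$ and $\theta_h=(V\delta_2)_h$. For $w\in\mathcal W$, let $\widehat v(w)$ be the average of $(w^{-1}\sum_{i\in Q}\nabla_w^pY_i^0)^2$ over a maximal grid of disjoint $w\times w$ squares $Q$ in the strip.

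*Step 2: filtering.* Define $\rho$ on the integers by

$$\sum_{t}\rho(t)X^t=(X^{-1}+1+X)\prod_{r=1}^p\Big(1-\tfrac12X^{3^r}-\tfrac12X^{-3^r}\Big),\tag{4}$$

and interpolate linearly. Balanced ternary expansions are unique, so $\rho=1$ on $[-1,1]$, $-1/2\le\rho\le1$ everywhere, and $\rho=0$ outside $(-H,H)$. Put $\psi_w(t)=\rho(t/w)-\rho((t-1)/w)$ and

$$Z_w^h(t,j)=\sum_{t'}\psi_w(t'-t)\,Y^h_{t',j}\quad\text{for }m/4\le t\le3m/4.$$

Set $Z_w^h(t,j)=0$ for other $t$.

*Step 3: search over curves.* Let $\eta=2^{-k-1}w/m$ and $M=M_w=\lceil(k+1)(2L/\eta)^{1/\alpha}\rceil$. Split $[0,1]$ into $M$ equal blocks, and place knots at $\varsigma_b=(b-1)/(M+k-1)$ for $b=1,\dots,M+k$.

Let $\mathcal G_w$ consist of the integer sequences $g=(g_1,\dots,g_{M+k})$ such that $0\le\eta g_b\le1$ for $b\le k+1$ and all differences of order $k+1$ are at most $2^{k+2}$ in absolute value. On block $b$, let $\gamma_g$ be the polynomial of degree at most $k$ with values $\eta g_b,\dots,\eta g_{b+k}$ at $\varsigma_b,\dots,\varsigma_{b+k}$. With $t_j(g)=\lfloor m\gamma_g(j/m)\rfloor$, set

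$$F_w^h(g)=\frac1m\sum_{j=1}^mZ_w^h(t_j(g),j),\qquad \widehat g_h(w)\in\arg\max_{g\in\mathcal G_w}|F_w^h(g)|,\qquad\widehat\theta_h(w)=F_w^h(\widehat g_h(w)).$$

Block $b$ involves only the *state* $(g_b,\dots,g_{b+k})$, which takes polynomially many values. Dynamic programming therefore computes the maximizer in polynomial time. Chaining local pieces in this way goes back at least to Arias-Castro et al. (2006).

*Step 4: choice of scale.* Let

$$T_0(w)=\frac{w\ell(w)\widehat\theta_0(w)^2}{\widehat v(w)},\qquad T_h(w)=\frac{w\ell(w)\widehat\theta_h(w)^2}{\widehat v(1)}\quad(h\ge1).$$

Let $\widehat w$ be the smallest $w\in\mathcal W$ with $\max_hT_h(w)\ge\lambda$, and let $\widehat h$ attain that maximum. The estimator $\widehat\gamma$ is $\gamma_g$ for $g=\widehat g_{\widehat h}(\widehat w)$, truncated to $[1/3,2/3]$. If no $w$ qualifies, set $\widehat w=m$ and $\widehat\gamma\equiv1/2$.

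To estimate the jump, let $\widetilde w$ minimize $\widehat v(w)/(w\ell(w))$ over $\mathcal W$, and set $\widehat\delta_1=\widehat\theta_0(\widetilde w)$.

## 3 Asymptotic Results

The first two theorems identify the minimax risk.

**Theorem 1** *Under Assumption A, if $\lambda$ is a sufficiently large constant, then*

$$\sup_{0\le s\le1}E|\widehat\gamma(s)-\gamma(s)|\le C\,w^*(\delta/C)/m.$$

Let $R_n(\delta)=\inf_{\widetilde\gamma}\sup_{\beta,\gamma}E\int_0^1|\widetilde\gamma-\gamma|$. The supremum is over all $\beta$ and all $\gamma$ satisfying Assumption A(i). The infimum is over all estimators, including those that know $\delta$ and the laws of $u$ and $z$.

**Theorem 2** *Under Assumption A, $R_n(\delta)\ge c\,w^*(C\delta)/m$.*

Hence, for each admissible spectrum,

$$c\,w^*(C\delta)\le\sqrt n\,R_n(\delta)\le C\,w^*(\delta/C).\tag{5}$$

The constants inside $w^*$ matter because $w^*$ can be discontinuous. By (2), a shift in the slopes competes only with the noise at the finest scale, since the regressors vary from site to site. A shift in the intercept competes with the noise at the scale of the search.

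We turn to the size of the jump and to the existence of a border.

**Theorem 3** *Suppose Assumption A holds.*

*(i) If $\|\delta_2\|^2\le v(1)$, then $\widehat\delta_1-\delta_1=O_p(\delta_n^*)$, uniformly in the parameters and the spectrum.*

*(ii) Let $\delta_2=0$ and $|\delta_1|\le c\delta_n^*$. For any test of no threshold effect against the effect $\delta$, the two error probabilities, each maximized over $\beta$ and $\gamma$, sum to at least $1/2$. They sum to at least $1-o(1)$ if also $n\delta_1^2/v(m)\to0$.*

By (ii), every estimator of $\delta_1$ errs by at least $c\delta_n^*/2$ with worst-case probability at least $1/4$. Thus $\delta_n^*$ is the minimax rate for a shift in the intercept. When $v$ is constant it is the root-$n$ rate of Lee and Wang (2023).

Now let $v(w)=\sigma^2w^\kappa$ on $[1,m]$ with $\kappa>1$, and let $\delta_2=0$. If $\gamma$ were known, the average of $Z_1^0$ along it would estimate $\delta_1$ with error $O_p(\sigma m^{-1/2})$, by Lemma A.1. The critical jump exceeds this by the factor $m^{\min(\kappa-1,\,1/\alpha)/2}$. So no estimator has the oracle property familiar from threshold regression.

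With more persistence, the problem changes in kind.

**Corollary 1** *Suppose Assumption A holds, $\lambda$ is as in Theorem 1, $\delta_2=0$, and $v(w)=\sigma^2w^\kappa$ on $[1,m]$ for a fixed $\kappa>1+1/\alpha$. Then $\delta_n^*=\sigma n^{-(\alpha-1)/(4\alpha)}$, and the following hold with constants that may also depend on $\kappa$.*

*(i) If $|\delta_1|\ge C\delta_n^*$, then $\sup_sE|\widehat\gamma(s)-\gamma(s)|\le Cn^{-1/2}$. The test that declares a border when $\widehat w=1$ has error probabilities tending to zero.*

*(ii) If $|\delta_1|\le c\delta_n^*$, then $R_n(\delta)\ge c$, and the worst-case error probabilities of every test sum to at least $1-o(1)$.*

*Part (ii) remains true if $\gamma$ is restricted to the ordinary Hölder ball, for instance to $|\gamma''|\le L$ when $\alpha=2$.*

The reason is that $S(w;\delta)$ is proportional to $w^{1+1/\alpha-\kappa}$, which now decreases. Widening the box admits noise faster than signal. If the border cannot be followed at the finest scale, no coarser scale helps.

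The selected scale also measures the uncertainty.

**Theorem 4** *Under the conditions of Theorem 1,*

$$P\Big(\sup_s|\widehat\gamma(s)-\gamma(s)|\le C(\log n)^{k+1}\,\widehat w/m\Big)\to1$$

*uniformly over all models satisfying Assumption A, including those with $\delta=0$. Moreover, with $w^\circ=w^*(\delta/C)$, we have $\widehat w\le Cw^\circ$ with probability at least $1-C\exp\{-c(m/w^\circ)^{1/\alpha}\}$.*

The width of the band is thus within a power of $\log n$ of the upper bound in Theorem 1. When the data do not identify a border, the band covers the whole map.

## 4 Examples

Consider a Matérn field with variance $\sigma^2$, smoothness $\nu$ and a range of $\varrho\ge1$ cells (Stein, 1999). Up to a constant, its spectral density on the grid is the sum over aliases of $\sigma^2\varrho^{-2\nu}(\varrho^{-2}+\|\omega\|^2)^{-\nu-1}$. This sum is comparable to its central term. After adding white noise of variance $\sigma_0^2\ge0$, Assumption A(iii) holds with

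$$v(w)=\sigma_0^2+\sigma^2\varrho^{-2\nu}\min(w,\varrho)^{2\nu+2},$$

and with $A$ and $p$ depending only on $\nu$. Fixed-domain sampling is the case $\varrho\asymp m$. Lévy's Brownian motion on the unit square, the spatial unit root of Müller and Watson (2024), has $v(w)=w^3/m$.

Table I evaluates (3) and (5). In every row, the minimax risk is bounded away from zero when $|\delta_1|\le c\delta_n^*$.

**Table I: Critical jump and minimax risk ($\alpha=2$, $\delta_2=0$)**

| Errors | $v(w)$ on $[1,m]$ | Order of $\delta_n^*$ | Order of $R_n$ when $\lvert\delta_1\rvert\ge C\delta_n^*$ |
|---|---|---|---|
| Short memory | $1$ | $n^{-1/2}$ | $n^{-1/2}\vee(n\delta_1^2)^{-2/3}$ |
| Long memory, $\kappa<3/2$ | $w^\kappa$ | $n^{-(2-\kappa)/4}$ | $n^{-1/2}\vee(\delta_n^*/\lvert\delta_1\rvert)^{4/(3-2\kappa)}$ |
| Long memory, $3/2<\kappa<2$ | $w^\kappa$ | $n^{-1/8}$ | $n^{-1/2}$ |
| Unit root | $w^3/m$ | $n^{-3/8}$ | $n^{-1/2}$ |
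| Fixed-domain Matérn | $w^{2\nu+2}/m^{2\nu}$ | $n^{-(4\nu+1)/8}$ | $n^{-1/2}$ |
| Unit root plus white noise | $1+w^3/m$ | $n^{-1/4}$ | $n^{-1/2}\vee(n\delta_1^2)^{-2/3}$ |

The first row is the classical rate. The third shows that the transition already occurs for stationary errors. In the last row the risk falls abruptly from order one to order $n^{-1/3}$, and improves gradually from there.

Take $\delta_1=n^{-\epsilon}$ with $0<\epsilon<1/2$, as Lee and Wang (2018) do, and a unit root. For $\epsilon<3/8$ the border is found to grid accuracy. For $\epsilon>3/8$, a jump along a *given* line, such as an administrative boundary, can still be confirmed with probability tending to one. Yet no procedure can reliably discover an unknown border with the same jump.

A discontinuity also appears when the range is short relative to the map. Take $\nu=1/2$, $\sigma=1$, $\sigma_0=0$ and $\varrho\le n^{1/4}$. As $|\delta_1|$ crosses a constant-factor window around $n^{-1/8}\varrho^{-1/2}$, the minimax error falls from order $\varrho^2$ cells to order one cell.

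## 5 Extension and Concluding Remarks

The construction behind Theorem 2 also applies to curves in white noise.

**Theorem 5** *On the grid $\Lambda/m$, let the $y_i$ be independent normal variables with variance one. Under the null all means are zero. Under the alternative the mean is $\mu$ at sites within distance $\varrho$ of the graph of $\gamma$, and zero elsewhere, where $\gamma$ is unknown in a Hölder ball of order $\alpha>1$. If $1/m\le\varrho\to0$ and $n\mu^2\varrho^{1+1/\alpha}\le c$, then the worst-case error probabilities of every test sum to at least $1-o(1)$.*

Proposition 3 of Arias-Castro et al. (2011) reaches this conclusion for $\alpha\ge2$ when $n\mu^2\varrho^{1+1/\alpha}(\log n)^3\to0$. Their scan test succeeds when $n\mu^2\varrho^{1+1/\alpha}\to\infty$. Theorem 5 closes this gap for planar grids.

Several questions remain. We locate the transition within a constant factor and do not show that it is sharp. The constant $\lambda$ and the constant in the band are not calibrated for finite samples. Irregular sites, spatially dependent regressors, closed contours and unknown smoothness are not covered. The upper bounds use Gaussianity only through Lemma A.1.

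## A Appendix

Write $\mathbf 1_i=\mathbf 1[q_i\le\gamma(s_i)]$, $\tau_j=\lfloor m\gamma(j/m)\rfloor$ and $\widetilde\beta=\beta_2-\widehat\beta_2$. Let $\mathcal E=\{\|\widetilde\beta\|^2\le v(1)\}$, and define

$$v_0(w)=v(w)+\|\delta_2\|^2,\qquad v_h(w)=v(1)+\|\delta\|^2\quad(h\ge1),\qquad\varepsilon_h(w)^2=\frac{v_h(w)}{w\ell(w)}.$$

**Lemma A.1** *Under Assumption A, the following hold for $w\in\mathcal W$.*

*(i) $P(\mathcal E^c)\le Ce^{-cn}$, and $C^{-1}\le\widehat v(w)/v(w)\le C$ with probability at least $1-Ce^{-c(m/w)^2}$. Also, $\max_{w\in\mathcal W}|\log(\widehat v(w)/v(w))|=O_p(1)$ uniformly.*

*(ii) For any nonrandom set of columns $\mathcal J$, nonrandom integers $t_j$ and $x>0$,*

$$P\Big(\mathcal E\cap\Big\{\Big|\sum_{j\in\mathcal J}\Big[Z_w^h(t_j,j)-\theta_h\rho\Big(\frac{\tau_j-t_j}{w}\Big)\Big]\Big|>x\sqrt{v_h(w)|\mathcal J|/w}\Big\}\Big)\le4e^{-cx^2}.$$

**Proof of Lemma A.1** The spectral density of $\nabla_w^pu$ is at most $A\min(2,w|\omega|)^{2p}v(\pi/|\omega|)$. This is at most $Cv(w)$: use the monotonicity of $v$ when $\pi/|\omega|\le w$, and that of $v(w)/w^{2p}$ otherwise. Hence, for all finitely supported $a$,

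$$\operatorname{Var}\Big(\sum_ia_i\nabla_w^pu_i\Big)\le Cv(w)\|a\|^2.\tag{A.1}$$

(i) By the bounded differences inequality, the Gram matrix in Step 1 is at least $cnI$ with probability at least $1-Ce^{-cn}$. Given such $z$, (A.1) shows that $\widetilde\beta$ is centered Gaussian with covariance at most $Cv(1)I/n$. So

$$P(\|\widetilde\beta\|^2>xv(1))\le Ce^{-cnx},\qquad0<x\le1.\tag{A.2}$$

Let $U_Q=w^{-1}\sum_{i\in Q}\nabla_w^pu_i$. The number of squares is of order $(m/w)^2$. By (A.1), the covariance matrix of $U=(U_Q)$ has norm at most $Cv(w)$.

On the set $\pi/(2w)\le\omega_1\le\pi/w$, $|\omega_2|\le\pi/w$, we have $f\ge v(w)/A$. There the transform of the indicator of $Q$ has modulus at least $(2w/\pi)^2$, and that of $\nabla_w$ at least $\sqrt2$. Thus $EU_Q^2\ge cv(w)$.

Gaussian concentration of $\|U\|$ now shows that the average of the $U_Q^2$ is of exact order $v(w)$, outside an event of probability $Ce^{-c(m/w)^2}$. Replacing $u$ by $Y^0$ adds $\widetilde\beta'\bar z_Q$ to $U_Q$, where $\bar z_Q=w^{-1}\sum_{i\in Q}\nabla_w^pz_i$ has norm at most $Cw$. Applying (A.2) with $x=c/w^2$ proves the second claim.

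For the last claim, fix $K_0$. The second claim covers all $w\le m/K_0$ at once, with failure probability tending to zero as $K_0\to\infty$. Boundedly many scales remain, each with boundedly many squares. For these, $U_Q/\sqrt{v(w)}$ is normal with variance of order one. Also $\widetilde\beta'\bar z_Q=o_p(\sqrt{v(1)})$, because $E\|\bar z_Q\|^2\le C$. The claim follows.

(ii) If $t_j\notin[m/4,3m/4]$, then $|\tau_j-t_j|\ge Hw$ and the $j$th summand vanishes. Discard such columns. We have

$$Y_i^0=\beta_1+\theta_0\mathbf 1_i+u_i+\xi_i^0,\qquad Y_i^h=(V\widetilde\beta)_h+\theta_h\mathbf 1_i+z_{ih}\nabla_1^pu_i+\xi_i^h,$$

where

$$\xi_i^0=z_i'(\widetilde\beta+\delta_2\mathbf 1_i),\qquad\xi_i^h=z_{ih}\nabla_1^p(\delta_1\mathbf 1_i+\xi_i^0)-\big(V(\widetilde\beta+\delta_2\mathbf 1_i)\big)_h.$$

The filter removes constants and, by telescoping, maps $\mathbf 1_i$ to $\rho((\tau_j-t_j)/w)$. It remains to bound the last two terms of each image, summed with the weights $a_{t,j}=\psi_w(t-t_j)$, $j\in\mathcal J$. These weights satisfy $\|a\|^2\le C|\mathcal J|/w$.

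Let $R(X)$ denote (4). The generating function of $\psi_w$ is $w^{-1}(X^{1-w}+\dots+X^0)(1-X^w)R(X^w)$. It is divisible by $(1-X^w)^p$, and the quotient has $O(w)$ coefficients of size $O(1/w)$. By (A.1), $\sum a_iu_i$ has variance at most $Cv(w)|\mathcal J|/w$. Likewise, given $z$, the sum $\sum a_iz_{ih}\nabla_1^pu_i$ is centered Gaussian with variance at most $Cv(1)\|a\|^2$.

Finally, condition on $u$ and on the $z_i$ in rows above $5m/6$. This fixes $\widetilde\beta$, and the filter uses none of those $z_i$. Each relevant $\xi_i^h$ is then centered and depends on at most $p+1$ consecutive $z$'s. On $\mathcal E$ it is bounded by $C\sqrt{v_h(w)}$. The bounded differences inequality completes the proof. ■

For fixed $h$ and $w$, let $\bar F(g)=m^{-1}\sum_j\theta_h\rho((\tau_j-t_j(g))/w)$ and $\Xi_h(w)=\max_{g\in\mathcal G_w}|F_w^h(g)-\bar F(g)|$. The next lemma omits $h$ and $w$ from the notation. Its second part is a Peierls-type counting argument.

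**Lemma A.2** *Suppose Assumption A holds and $x\ge1$.*

*(i) $P(\mathcal E\cap\{\Xi>Cx\varepsilon\})\le4e^{-x^2M}$. Moreover $|\widehat\theta-\theta|\le9\Xi$, and if $|\theta|>4\Xi$ then $\widehat g$ maximizes $\theta F$.*

*(ii) Suppose $|\theta|\ge C_*\varepsilon$ for a sufficiently large constant $C_*$, and fix a block. The probability that $\mathcal E$ occurs and some maximizer $g$ of $\theta F$ has $\min(|\gamma_g-\gamma|,1)>Cx^{k+1}w/m$ somewhere on that block is at most $Ce^{-x}$.*

**Proof of Lemma A.2** Let $g_b^0$ be the integer nearest to $\gamma(\varsigma_b)/\eta$. On any interval of length at most $(k+1)/M$, the border is within $\eta/2$ of a polynomial of degree at most $k$. At the knots in that interval, $\eta g^0$ is within $\eta$ of the polynomial. So the differences of order $k+1$ of $g^0$ are bounded by $2^{k+1}$, and $g^0\in\mathcal G_w$.

Block $b$ lies in $[\varsigma_b,\varsigma_{b+k}]$, and equispaced interpolation has Lebesgue constant at most $2^k$. Hence $|\gamma_{g^0}-\gamma|\le2^{k+1}\eta=w/m$ and $|t_j(g^0)-\tau_j|\le w$. Every column therefore contributes exactly $\theta/m$ to $\bar F(g^0)$.

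(i) We have $M\asymp m/\ell(w)$ and $|\mathcal G_w|\le(1+1/\eta)^{k+1}(2^{k+3}+1)^M\le C^M$. Lemma A.1(ii) and a union bound give the tail bound.

Next, $\bar F(g^0)=\theta$, and every $\bar F(g)$ lies between $-\theta/2$ and $\theta$. If $|\theta|>4\Xi$, the maximum of $|F|$ is thus attained with the sign of $\theta$, and $|\widehat\theta-\theta|\le\Xi$. Otherwise $|\widehat\theta-\theta|\le2|\theta|+\Xi\le9\Xi$.

(ii) Assume $\theta>0$; the other case is symmetric. Since $m/M\ge cm^{1-1/\alpha}\to\infty$, every block has between $m/(2M)$ and $2m/M$ columns. Let $\Delta=g-g^0$. Call block $b$ *far* if $\max_{0\le r\le k}|\Delta_{b+r}|>C_0$, and *near* otherwise.

*Far blocks lose signal.* Suppose $|\gamma_g-\gamma_{g^0}|\le(H+2)w/m$ on more than half of the columns of a block. Choose $k+1$ of them at mutual distances at least $c/M$ in $[0,1]$. Lagrange interpolation through these points bounds the polynomial $\gamma_g-\gamma_{g^0}$ by $C\eta$ at the knots of the block. So the block is near if $C_0$ is large enough. On a far block, therefore, $|t_j(g)-\tau_j|\ge Hw$ for at least half of the columns, and these contribute nothing to $\bar F(g)$.

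*Steering.* Each state of $\Delta$ is determined by the preceding state and one difference of order $k+1$, which we call the control. We claim that any integer state can be driven to zero with controls bounded by $2^k$.

Under zero controls, a nonzero state continues as a polynomial of some degree $k'\le k$, whose difference of order $k'$ is a nonzero integer. Use the coefficients of $\pm(1-X)^{k-k'}$ as the next controls, followed by zeros. This adds the coefficients of $\pm(1-X)^{-k'-1}$ to the continuation, and so changes that integer by $\pm1$. Repeating lowers the degree, and the claim follows by induction.

There are finitely many near states, so each reaches zero within $T$ steps for a constant $T$. By reversal, each can be reached from zero within $T$ steps. Fix these paths.

*Excursions.* Suppose the given block lies in a maximal run of $N\ge48T$ far blocks of a maximizer $g$. Define $\widetilde g$ to have the states of $g$ outside the run and those of $g^0$ inside it, except for at most $T$ steering blocks at each end. No steering is used at an end of the map. The controls of $\widetilde g$ along the new part are at most $2^{k+1}+2^k$, and its first state is that of $g$ or of $g^0$. So $\widetilde g\in\mathcal G_w$.

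Let the run have $n_0\ge Nm/(2M)$ columns. At most $4Tm/M$ of them are in steering blocks, and $\rho\ge-1/2$. Hence

$$m\big(\bar F(\widetilde g)-\bar F(g)\big)\ge\theta\Big(n_0-\frac{6Tm}{M}-\frac{n_0}2\Big)\ge\frac{\theta n_0}4.$$

On the other hand, $F(g)\ge F(\widetilde g)$. Fix the position of the run and the states of $g$ on it and adjacent to it. By Lemma A.1(ii), this inequality and $\mathcal E$ then hold together with probability at most

$$8\exp(-c\theta^2n_0w/v_h(w))\le8\exp(-cC_*^2N).$$

There are at most $N$ positions. For each there are at most $C^N$ choices of states. Indeed, either an adjacent state is near and each further state takes one bounded control, or $N=M$ and $|\mathcal G_w|\le C^M$. For large $C_*$, the probability that $\mathcal E$ occurs with a run of length at least $x$ is therefore at most $Ce^{-x}$.

Let $N$ be the length of the run through the given block, with $N=0$ if the block is near. If $N<M$, there is a near state within $N$ steps, and the controls of $\Delta$ are bounded. The error on the block is then at most $C(N+1)^{k+1}w/m$. If $N=M$, this bound exceeds one, since $M^{k+1}\ge M^\alpha\ge cm/w$. This proves (ii). ■

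**Proof of Theorem 1** For $W\in\mathcal W$, let $\mathcal E_W$ be the event that $\mathcal E$ holds and that, for all $h$ and all $w\le W$ in $\mathcal W$,

$$C^{-1}\le\widehat v(w)/v(w)\le C,\qquad\Xi_h(w)\le C\varepsilon_h(w).$$

Summing the bounds of Lemmas A.1(i) and A.2(i) over scales gives

$$P(\mathcal E_W^c)\le C\exp\{-c(m/W)^{1/\alpha}\}.\tag{A.3}$$

Call $(h,w)$ *strong* if $|\theta_h|\ge C_*\varepsilon_h(w)$. This property is nonrandom. Enlarge $C_*$ so that, on $\mathcal E_W$, strong pairs with $w\le W$ satisfy $|\theta_h|>4\Xi_h(w)$. We claim that on $\mathcal E_W$:

(a) if $\widehat w\le W$, then $(\widehat h,\widehat w)$ is strong;

(b) if $S(W;\delta)\ge C_1$, for a large constant $C_1$, then $\widehat w\le W$.

First let $\|\delta\|^2\le v(1)$. For $w\le W$ we have

$$T_h(w)\asymp\frac{\widehat\theta_h(w)^2}{\varepsilon_h(w)^2},\qquad S(w;\delta)\asymp\max_h\frac{\theta_h^2}{\varepsilon_h(w)^2},\qquad|\widehat\theta_h(w)-\theta_h|\le C\varepsilon_h(w).$$

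So (a) holds for large $\lambda$, and then (b) holds for large $C_1$.

Now let $\|\delta\|^2>v(1)$. Then $\max_h|\theta_h|\ge c_1\|\delta\|$ for a constant $c_1>0$, while $\varepsilon_h(1)^2\le2\|\delta\|^2/\ell(1)$ and $\ell(1)\to\infty$. The statistics $T_h(1)$ share the denominator $\widehat v(1)\le C\|\delta\|^2$. For large $n$ it follows that $\widehat w=1$ and $|\theta_{\widehat h}|\ge c_1\|\delta\|/2$. Both claims hold again.

Let $w^\circ=w^*(\delta/(2\sqrt{C_1}))$. If $w^\circ\ge m/(24H)$, the theorem is trivial. Otherwise take the largest $W\in\mathcal W$ with $W\le w^\circ$. Then $S(W;\delta)\ge S(w^\circ;\delta)/4\ge C_1$.

By (a), (b) and Lemma A.2(i), on $\mathcal E_W$ the estimator comes from a maximizer of $\theta_hF_w^h$ for a strong pair with $w\le W$. Integrate the tail bound of Lemma A.2(ii) and sum over these pairs:

$$E|\widehat\gamma(s)-\gamma(s)|\le P(\mathcal E_W^c)+C\sum_{w\in\mathcal W,\ w\le W}\frac wm\le C\frac Wm.\qquad■$$

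Under strong persistence, two fixed borders are easily told apart by their sharp edges. The lower bound must therefore compare mixtures in which the edge is hidden. We first replace the data by a more informative experiment with independent noise.

Fix an integer $B$ with $32B^{(1/\alpha-1)/2}\le1/2$. Let $w_r=B^r$ for $0\le r\le J$, where $w_J\le m$. Let $\nabla_w^{(1)}$ and $\nabla_w^{(2)}$ be the vertical and horizontal differences at lag $w$. Let $\Lambda^+$ be the set of sites within maximum-norm distance $2m$ of $\Lambda$, and put

$$\zeta=\frac1{v(w_J)}+\sum_{r=0}^J\frac{w_r^2}{m^2v(w_r)}.$$

For a curve $G:\mathbb R\to\mathbb R$, measured in cells, let $\mathbf 1^G_{t,j}=\mathbf 1[t\le G(j)]$. Let $\mu_G$ be the vector whose coordinates are a constant $C_2$ times

$$\delta_1\sqrt\zeta\,\mathbf 1_i^G\ \ (i\in\Lambda^+),\qquad\frac{z_i'\delta_2\mathbf 1_i^G}{\sqrt{v(1)}}\ \ (i\in\Lambda),\qquad\frac{\delta_1\nabla_{w_r}^{(e)}\mathbf 1_i^G}{\sqrt{v(w_r)}}\ \ (i\in\Lambda^+,\ r\le J,\ e=1,2).\tag{A.4}$$

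Let $O$ be an $(n-1)\times n$ matrix whose rows are contrasts on $\Lambda$ and for which $Ou\sim N(0,I)$. It exists because $f\ge v(1)/A$.

**Lemma A.3** *Suppose Assumption A holds, $\beta_2=0$ and $\gamma(s)=G(ms)/m$. If $C_2$ is large enough then, given $z$, the vector $Oy$ can be simulated from one draw of $N(\mu_G,I)$ by a rule that depends on neither $G$ nor $\delta$.*

**Proof of Lemma A.3** If $|\omega|\le\pi/w_J$, then $1/f(\omega)\le A/v(w_J)$. Otherwise $\pi/w_{r+1}<|\omega|\le\pi/w_r$ for some $r<J$. In that case $1/f(\omega)\le A/v(w_r)$, and $|\sin(w_r\omega_e/2)|\ge1/B$ for some $e$. Thus

$$\frac1{f(\omega)}\le\frac C{v(w_J)}+C\sum_{r,e}\frac{\sin^2(w_r\omega_e/2)}{v(w_r)}.\tag{A.5}$$

Let $\chi_i=(1-\operatorname{dist}(i,\Lambda)/m)_+$. For a contrast $a$ on $\Lambda$ and any $\vartheta:\mathbb Z^2\to\mathbb R$, Parseval's identity and the Cauchy–Schwarz inequality give

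$$\Big(\sum_ia_i\vartheta_i\Big)^2\le\operatorname{Var}\Big(\sum_ia_iu_i\Big)\,(2\pi)^{-2}\int|\widehat{\chi\vartheta}|^2/f.$$

For $w\le m$, the difference $\nabla_w^{(e)}(\chi\vartheta)$ vanishes outside $\Lambda^+$ and is bounded by $|\nabla_w^{(e)}\vartheta|+(w/m)|\vartheta|$. Taking the supremum over contrasts of unit variance and using (A.5), we get

$$\|O\vartheta\|^2\le C\sum_{i\in\Lambda^+}\Big(\zeta\vartheta_i^2+\sum_{r,e}\frac{(\nabla_{w_r}^{(e)}\vartheta_i)^2}{v(w_r)}\Big).$$

Also $\|O\vartheta^\dagger\|^2\le A\|\vartheta^\dagger\|^2/v(1)$ for any $\vartheta^\dagger$ on $\Lambda$.

Now $\mu_G=\mathcal T(\delta_1\mathbf 1^G,z'\delta_2\mathbf 1^G)$ for a linear map $\mathcal T$. We have shown that $\|O(\vartheta+\vartheta^\dagger)\|\le\|\mathcal T(\vartheta,\vartheta^\dagger)\|$ when $C_2$ is large. So $O(\vartheta+\vartheta^\dagger)=\mathcal U\mathcal T(\vartheta,\vartheta^\dagger)$ for a linear contraction $\mathcal U$. Apply $\mathcal U$ to the draw and add independent $N(0,I-\mathcal U\mathcal U')$ noise. ■

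The vector $y$ is equivalent to $Oy$ together with its mean $\bar y$. Give $\beta_1$ an independent normal prior whose variance tends to infinity, with $n$ fixed. Then $\bar y$ becomes independent of $(G,z,Oy)$, up to a vanishing error in total variation. It therefore suffices to prove Bayes lower bounds in the experiment $N(\mu_G,I)$, conditionally on $z$.

Our prior moves the border independently at every scale. The idea of hiding a curve by making it unpredictable at all scales comes from Benjamini et al. (1998) and Häggström and Mossel (1998), and was brought to detection by Arias-Castro et al. (2008). We bound the overlap of two such curves by integrating out one scale at a time.

Fix a smooth $\phi\ge0$ supported in $(-1,1)$ with $\sum_{b\in\mathbb Z}\phi(x-b)=1$. Given lengths $\ell_r\ge1$ and independent $\xi_{rb}$ uniform on $[-1,1]$, define

$$G_r(x)=w_r\sum_{b\in\mathbb Z}\xi_{rb}\,\phi(x/\ell_r-b),\qquad G^\sharp=\sum_{r=1}^JG_r.$$

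**Lemma A.4** *Let $D$ be the difference of two independent copies of $G^\sharp$, and let $\mathcal I\subset\mathbb Z$ be finite. For $a_0,\dots,a_J\ge0$, put $\bar a_r=\sum_{r'\le r}(32/B)^{r-r'}a_{r'}$. If $4\bar a_{r-1}\ell_r\le1$ for $1\le r\le J$, then*

$$E\exp\Big(\sum_{r=0}^Ja_r\,\#\{j\in\mathcal I:|D(j)|\le2w_r\}\Big)\le\exp(\bar a_J|\mathcal I|).$$

**Proof of Lemma A.4** Write $D=\sum_rD_r$ and $N_r(U)=\#\{j\in\mathcal I:|U(j)|\le8w_r\}$. We have $|D_r|\le2w_r$. At each $j$, some weight $\phi(j/\ell_r-b)$ is at least $1/2$, so $D_r(j)$ has a density bounded by $1/w_r$. For nonrandom $U$ it follows that

$$P(|U(j)+D_r(j)|\le8w_{r-1})\le(16/B)\,\mathbf 1[|U(j)|\le8w_r].$$

Split $N_{r-1}(U+D_r)$ into the counts $X_b$ over the intervals $[b\ell_r,(b+1)\ell_r)$. Each $X_b$ is at most $2\ell_r$ and depends only on the level-$r$ coefficients with indices $b$ and $b+1$. So the counts with even $b$ are independent, as are those with odd $b$. By the Cauchy–Schwarz inequality and the bound $e^x\le1+2x$ on $[0,1]$,

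$$Ee^{\bar a_{r-1}N_{r-1}(U+D_r)}\le\prod_b\big(Ee^{2\bar a_{r-1}X_b}\big)^{1/2}\le\exp\Big(2\bar a_{r-1}\sum_bEX_b\Big)\le\exp\Big(\frac{32}B\bar a_{r-1}N_r(U)\Big).\tag{A.6}$$

Let $D_{>r}=\sum_{r'>r}D_{r'}$. Since $|D-D_{>r}|\le4w_r$, the exponent in the lemma is at most $\sum_ra_rN_r(D_{>r})$. Integrate out $D_1,\dots,D_J$ in this order, applying (A.6) with $U=D_{>r}$. After step $r$, the coefficient of $N_r(D_{>r})$ is $a_r+(32/B)\bar a_{r-1}=\bar a_r$. The last step leaves $\exp(\bar a_JN_J(0))$, and $N_J(0)=|\mathcal I|$. ■

**Proof of Theorem 2** Two constant borders between the same two rows give the same data, so $R_n(\delta)\ge c/m$. We may thus assume $w^*(C_3\delta)>2$, where $C_3$ is chosen last.

For a large constant $K$, let $J$ be the largest integer with $w_J\le\min\{w^*(C_3\delta)/2,\ K^{-\alpha}m\}$. Then $w_J\ge c\,w^*(C_3\delta)$, and $S_r:=S(w_r;\delta)\le C_3^{-2}$ for all $r\le J$. Put $\bar S=\sum_{r\le J}2^{r-J}S_r$.

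*The prior.* Take $\ell_r=K\ell(w_r)$ and $M=\lfloor m/(K\ell(w_J))\rfloor\ge1$. With independent uniform signs $\epsilon_b$, let

$$G(x)=\frac m2+G^\sharp(x)+8w_J\sum_{b=1}^M\epsilon_b\,\phi\Big(\frac{2Mx}m-2b+1\Big).\tag{A.7}$$

For large $K$ we have $|G-m/2|\le10w_J\le m/6$ and $|G'|\le CK^{-1}\sum_r(w_r/m)^{1-1/\alpha}\le1$.

After rescaling to the unit square, $G_r$ is bounded by $K^{-\alpha}(\ell_r/m)^\alpha$, and its derivative of order $k+1$ by $CK^{-\alpha}(\ell_r/m)^{\alpha-k-1}$. The last term of (A.7) obeys the bounds for $r=J$, up to a constant. On an interval $I$, approximate the levels with $\ell_r/m\le|I|$ by zero and the others by their Taylor polynomials. The errors form two geometric series, with total at most $CK^{-\alpha}|I|^\alpha$. These constants do not depend on $K$. So Assumption A(i) holds for large $K$, which we now fix.

*The information bound.* Let $P_\epsilon$ be the mixture of $N(\mu_G,I)$ over $G^\sharp$, given the signs. Let $\mu_*$ agree with the flat border $G\equiv m/2$ in the first two groups of coordinates in (A.4), and vanish in the third. Put $P_*=N(\mu_*,I)$. Jensen's inequality and a Gaussian integral give

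$$\mathrm{KL}(P_\epsilon\|P_*)\le\log\int\Big(\frac{dP_\epsilon}{dP_*}\Big)^2dP_*=\log E\exp\langle\mu_G-\mu_*,\ \mu_{\widetilde G}-\mu_*\rangle.\tag{A.8}$$

Here $G$ and $\widetilde G$ share the signs and have independent copies of $G^\sharp$, so $G-\widetilde G=D$.

In the first two groups, $\mu_G-\mu_*$ is supported on $O(mw_J)$ sites. These groups contribute at most

$$Cmw_J\Big(\delta_1^2\zeta+\frac{\|\delta_2\|^2}{v(1)}\Big)\le C\frac m{\ell(w_J)}S_J+C\sum_rS_r\Big(\frac{w_r}m\Big)^{1-1/\alpha}\le C\frac m{\ell(w_J)}\bar S.\tag{A.9}$$

Since $G$ is 1-Lipschitz, $\nabla_w^{(e)}\mathbf 1^G_{t,j}$ vanishes unless $|t-G(j)|\le w$. The third group therefore contributes at most $\sum_ra_r\#\{j\in\mathcal I:|D(j)|\le2w_r\}$. Here $\mathcal I$ is the set of the $5m$ columns of $\Lambda^+$, and $a_r=C\delta_1^2w_r/v(w_r)\le CS_r/\ell(w_r)$. Thus

$$\bar a_r\,\ell(w_r)\le C\sum_{r'\le r}(32B^{1/\alpha-1})^{r-r'}S_{r'}\le C\sum_{r'\le r}2^{r'-r}S_{r'}.\tag{A.10}$$

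For large $C_3$, the condition of Lemma A.4 holds. By that lemma, (A.9) and (A.10),

$$\log\int\Big(\frac{dP_\epsilon}{dP_*}\Big)^2dP_*\le C\frac m{\ell(w_J)}\bar S.\tag{A.11}$$

Increasing $C_3$ makes the right side at most $M/8$.

*The risk.* By (A.8), the mutual information between the signs and the data is at most $M/8$. The signs are independent, so the same bound holds for the sum of their individual mutual informations $I_b$. By Pinsker's inequality, any guess of $\epsilon_b$ is wrong with probability at least $(1-\sqrt{2I_b})/2$. The average of these bounds over $b$ is at least $1/4$.

Since $\phi(0)=1$, the $b$th bump in (A.7) has height at least $4w_J$ on an interval of length $cm/M$. On that interval $\epsilon_b(G-m/2)\ge2w_J$, because $|G^\sharp|\le2w_J$. Given an estimator $\widetilde\gamma$, guess $\epsilon_b$ by the sign of the integral of $\widetilde\gamma-1/2$ over the corresponding subinterval of $[0,1]$. Each wrong guess contributes at least $cw_J/(mM)$ to $\int|\widetilde\gamma-\gamma|$. Hence $R_n(\delta)\ge cw_J/m$. ■

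**Proof of Theorem 3** (i) Here $\varepsilon_0(w)^2\asymp v(w)/(w\ell(w))$. Summing Lemma A.2(i) over scales gives $\max_w\Xi_0(w)/\varepsilon_0(w)=O_p(1)$. By Lemma A.1(i), $\varepsilon_0(\widetilde w)=O_p(\min_{w\in\mathcal W}\varepsilon_0(w))$. For every $w\in[1,m]$ the interval $[cw,w]$ meets $\mathcal W$, so this minimum is at most $C\delta_n^*$. Finally, $|\widehat\delta_1-\delta_1|\le9\Xi_0(\widetilde w)$.

(ii) Now $S(w;\delta)\le c^2$ on $[1,m]$. Take the largest $J$ with $w_J\le K^{-\alpha}m$, so that $m\le Cw_J$. Use the prior $G=m/2+G^\sharp$ and set $\mu_*=0$, so that $P_*$ is the null law.

The first group in (A.4) has $O(m^2)=O(mw_J)$ coordinates, and the second vanishes. So (A.9) and (A.11) still hold. The chi-square divergence of the mixture from the null is thus at most $e^{C\bar S}-1$, where $\bar S\le2c^2$. For small $c$, the total variation distance is at most $1/2$.

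Assumption A(iii) also gives $S_r\le(m/w_r)^{2p}\,n\delta_1^2/v(m)$. If $n\delta_1^2/v(m)\to0$, then $S_r\to0$ for each fixed value of $J-r$. By dominated convergence $\bar S\to0$, and the total variation distance tends to zero. ■

**Proof of Corollary 1** We have $S(w;\delta)=(\delta_1/\delta_n^*)^2w^{1+1/\alpha-\kappa}$. The risk bounds follow from Theorems 1 and 2. The testing claim in (ii) follows from Theorem 3, since $n\delta_1^2/v(m)=S(m;\delta)\to0$.

For the test in (i), apply claims (a) and (b) in the proof of Theorem 1 with $W=1$. Under the alternative, $\widehat w=1$ on $\mathcal E_1$. Under the null no pair is strong, so $\widehat w>1$ on $\mathcal E_1$.

For the ordinary Hölder ball, let $\eta_0=\min\{\kappa-1-1/\alpha,\ (1-1/\alpha)/2\}$ and take $\ell_r=K\ell(w_r)B^{\eta_0r}$. The rescaled $G_r$ then has Hölder seminorm of order $\alpha$ at most $CK^{-\alpha}B^{-\alpha\eta_0r}$. These bounds are summable, so the prior lies in the ball for large $K$. The lengths $\ell_r$ enter the information bound only through the condition of Lemma A.4. Since $S_r\le S_0B^{-\eta_0r}$ and $32B^{1/\alpha-1+\eta_0}\le1/2$, the first inequality of (A.10) gives $4\bar a_{r-1}\ell_r\le CS_0\le1$. ■

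**Proof of Theorem 4** Let $W$ be the largest element of $\mathcal W$ not exceeding $m/\log n$. By (A.3), $P(\mathcal E_W)\to1$ uniformly. If $\widehat w>W$, the half-width of the band exceeds one and coverage is automatic.

Otherwise, on $\mathcal E_W$, the selected pair is strong. Apply Lemma A.2(ii) with $x=2\log n$ to every block of every strong pair. There are $O(m\log m)$ such blocks, so the total failure probability tends to zero.

The bound on $\widehat w$ follows from claim (b) and (A.3), with $W$ chosen as in the proof of Theorem 1. ■

**Proof of Theorem 5** Take the largest $J$ with $w_J\le K^{-\alpha}m$ and the smallest $r_0$ with $w_{r_0}\ge2\varrho m$. Then $J-r_0\to\infty$. Use $G=m/2+G^\sharp$ with $\ell_r=K\ell(w_r)B^{\eta_0|r-r_0|}$ and $\eta_0=(1-1/\alpha)/2$. As in the proof of Corollary 1, for large $K$ the rescaled curve lies in the Hölder ball, and it is 1-Lipschitz.

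Every site with nonzero mean then satisfies $|t-G(j)|\le w_{r_0}$. The inner product of two independent mean vectors is at most $3\mu^2w_{r_0}\#\{j\le m:|D(j)|\le2w_{r_0}\}$. Apply Lemma A.4 with $\mathcal I=\{1,\dots,m\}$, $a_{r_0}=3\mu^2w_{r_0}$, and all other $a_r=0$. Since $a_{r_0}\ell(w_{r_0})\le Cn\mu^2\varrho^{1+1/\alpha}$, its condition holds for small $c$.

By the identity in (A.8), the chi-square divergence of the mixture from the null satisfies $\log(1+\chi^2)\le m\bar a_J\le C2^{r_0-J}\to0$. ■

## References

Arias-Castro, E., E.J. Candès, and A. Durand (2011). Detection of an anomalous cluster in a network, *Annals of Statistics*, 39, 278-304.

Arias-Castro, E., E.J. Candès, H. Helgason, and O. Zeitouni (2008). Searching for a trail of evidence in a maze, *Annals of Statistics*, 36, 1726-1757.

Arias-Castro, E., D.L. Donoho, and X. Huo (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points, *Annals of Statistics*, 34, 326-349.

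Bengs, V., M. Eulert, and H. Holzmann (2019). Asymptotic confidence sets for the jump curve in bivariate regression problems, arXiv:1903.09859.

Benjamini, I., R. Pemantle, and Y. Peres (1998). Unpredictable paths and percolation, *Annals of Probability*, 26, 1198-1211.

Bonnerjee, S., S. Karmakar, and G. Michailidis (2026). Fast localization of anomalous patches in spatial data under dependence, arXiv:2603.27546.

Enikeeva, F., A. Munk, M. Pohlmann, and F. Werner (2020). Bump detection in the presence of dependency: Does it ease or does it load?, *Bernoulli*, 26; arXiv:1906.08017.

Häggström, O. and E. Mossel (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions, *Annals of Probability*, 26, 1212-1231.

Hansen, B. (2000). Sample splitting and threshold estimation, *Econometrica*, 68, 575-603.

Keshavarz, H., C. Scott, and X. Nguyen (2018). Optimal change point detection in Gaussian processes, *Journal of Statistical Planning and Inference*, 193; arXiv:1506.01338.

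Korostelev, A.P. and A.B. Tsybakov (1993). *Minimax Theory of Image Reconstruction*, Springer.

Lee, Y. and Y. Wang (2018). Nonparametric spatial threshold and two-dimensional sample splitting, working paper, Syracuse University.

Lee, Y. and Y. Wang (2023). Threshold regression with nonparametric sample splitting, *Journal of Econometrics*, 235; arXiv:1905.13140.

Mammen, E. and A.B. Tsybakov (1995). Asymptotical minimax recovery of sets with smooth boundaries, *Annals of Statistics*, 23, 502-524.

Müller, U.K. and M.W. Watson (2024). Spatial unit roots and spurious regression, *Econometrica*, 92, 1661-1695.

Stein, M.L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*, Springer.

Wang, B. and C. Zheng (2025). Optimal spatial anomaly detection, arXiv:2510.22330.
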